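# The Price of Adaptive Sampling for Estimating Multiple Distributions in $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a learner that divides $n$ samples among $K$ unknown discrete distributions can match the oracle allocation, when the error is the largest expected $f$-divergence of an empirical distribution from the truth. Existing guarantees deteriorate as the smallest probability tends to zero, and we determine what can be achieved without this dependence. Among instances with oracle risk at least $sK/n$, the optimal worst-case ratio of the learner's risk to the oracle's is of order
$$\sup_{u\ge\log s}\frac{f(Ku)}{Kf(u)},$$
provided that $s$ is at least this large and that the budget and alphabet are large enough. The ratio is $\Theta(1)$ for squared Hellinger distance, $\Theta(1+\log K/\log\log s)$ for KL-divergence, and $\Theta(K)$ for $\chi^2$-divergence. The lower bound holds for every adaptive scheme, and the matching scheme does not need to know $s$.

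## 1 Introduction

Suppose a learner has $n$ samples to spend on $K$ discrete distributions over $l$ symbols, and wants all $K$ empirical distributions to be accurate. The best division of the budget depends on the distributions, so it must be learned while sampling. We ask how much accuracy this learning must cost when error is measured by an $f$-divergence and some symbols may be rare.

Shekhar et al. (2019) introduced this problem, and both of their motivating applications involve rare symbols. **(1) MDP models:** a state-action pair may have a few likely successors and many unlikely ones. **(2) Text:** many symbols of a language may appear once or not at all in the sample.

For KL-divergence, Shekhar et al. (2019, Thm. 4) give a regret bound of $\tilde O(n^{-5/2})$ when every probability is at least $\eta$, with constants that grow polynomially in $1/\eta$. Their bound for general $f$ (Thm. 3) also contains inverse powers of the probabilities. Their lower bound (Thm. 6) concerns the number of pulls of two Bernoulli arms and does not bound the risk. Antos et al. (2008), Carpentier et al. (2011) and Kartik et al. (2020) treat squared error, and Aznag et al. (2025, 2026) give upper and lower bounds for a related objective defined by the variances. Bubeck et al. (2013) and Raghunathan et al. (2017) allocate samples in the presence of rare symbols, but with the aim of discovering new ones. To our knowledge, neither a risk lower bound nor a guarantee that improves on uniform allocation over the whole simplex was known for Hellinger or KL-divergence in this problem.

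**Contributions.** We call the best worst-case ratio of adaptive risk to oracle risk the *price of adaptivity*. Section 3 identifies the part of the risk that can be tracked from data. Section 4 gives a scheme that tracks it, with constants depending only on $f$. Section 5 shows that no scheme does better. On instances with oracle risk at least $sK/n$, the results are as follows.

| Divergence | Price of adaptivity |
|---|---|
| Squared Hellinger, Jensen–Shannon | $\Theta(1)$ |
| KL, for $s\ge\log K$ | $\Theta(1+\log K/\log\log s)$ |
| Power divergence of order $\alpha>1$ | $\Theta(K^{\alpha-1})$ |
| $\chi^2$ | $\Theta(K)$ |

The dependence on $\eta$ in the KL bound therefore cannot be removed. Without it, the regret of every scheme can exceed the oracle risk itself by a factor that grows with $K$.

**Technical tools.** The lower bound adapts the moment-matching method of Valiant and Valiant (2011) and Wu and Yang (2016, 2019). We add symbols that prevent the learner from escaping by stopping early. Our risk estimator is linear in the counts of counts, like the unseen-species estimators of Good and Toulmin (1956) and Orlitsky et al. (2016), and shares their logarithmic range of extrapolation. We tune it by penalization, as in model selection (Barron et al., 1999). A monotonicity argument handles the dependence between the allocation and the final estimates.

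## 2 Problem Setup

An instance is a tuple $\mathbf P=(P_1,\dots,P_K)$ of distributions $P_i=(p_{ij})_{j\in[l]}$, which we call arms. We assume $K\ge2$ and $n\ge3K$. Sums over $j$ omit symbols of probability zero.

**Choice of the Divergence.** Let $D_f(Q,P)=\sum_jp_jf(q_j/p_j)$, where $f$ is convex and finite on $[0,\infty)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $f$, and $C$ denotes such a constant. We assume:

- **(A1)** $f(t)\asymp(t-1)^2$ for $0\le t\le2$.
- **(A2)** $f(2t)\lesssim f(t)$ for $t\ge2$.

Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged, so (A1) can be arranged whenever $f(1)=0$ and $f''(1)>0$. All the divergences in the table qualify. For example, KL has $f(t)=t\log t-t+1$, and the power divergence has $f(t)=t^\alpha-1-\alpha(t-1)$.

**Allocation Scheme and Price of Adaptivity.** A scheme $\mathcal A$ makes $n$ pulls, choosing each from the past observations and its own randomness. It pulls arm $i$ a total of $T_i\ge1$ times and outputs the empirical distribution $\hat P_i$ of all these samples. Its risk is
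$$\mathcal L_n(\mathcal A)=\max_i\mathbb E\,D_f(\hat P_i,P_i).$$
Let $\gamma_i(T)$ be the expected loss of arm $i$ after a fixed number $T$ of pulls. The oracle allocation $(T_i^*)$ minimizes $\max_i\gamma_i(T_i)$ over positive integers summing to $n$, and $\mathcal L^*$ is the minimum. The regret is $\mathcal L_n(\mathcal A)-\mathcal L^*$. For $s\ge3$, the price of adaptivity is
$$\rho_f(K,s;n,l)=\inf_{\mathcal A}\ \sup_{\mathbf P:\ \mathcal L^*\ge sK/n}\ \frac{\mathcal L_n(\mathcal A)}{\mathcal L^*}.$$
The parameter $s$ acts as an effective alphabet size. If every arm is uniform on $s\le n/K$ symbols, then $\mathcal L^*\asymp sK/n$.

**Notations.** Put $w(u)=1$ for $u\le2$ and $w(u)=2f(u)/(uf(2))$ for $u\ge2$. By convexity, $w$ is non-decreasing. By (A1) and (A2), there is an integer $a\ge1$ such that
$$f(t)\asymp(\sqrt t-1)^2w(t)\quad(t\ge0),\qquad w(ru)\le(2r)^aw(u)\quad(r\ge1).\tag{1}$$
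For $M\ge1$, define
$$\Lambda(K,M)=\sup_{u\ge M}\frac{w(Ku)}{w(u)}.$$
By (1), for $r\ge1$,
$$\Lambda(K,rM)\le\Lambda(K,M)\le(2r)^a\Lambda(K,rM).\tag{2}$$

## 3 The Tracking Problem

We first replace $\gamma_i$ by an approximate objective that is valid on the whole simplex. For real $T>0$, let
$$G_i(T)=\sum_j\min\{p_{ij},1/T\}\;w\Big(\frac1{Tp_{ij}}\Big).$$
Each term is non-increasing in $T$, and (1) gives
$$G_i(T/r)\le(2r)^{a+1}G_i(T)\qquad(r\ge1).\tag{3}$$

**Lemma 1.** *For every integer $T\ge1$ and real $T'\ge T$, we have $\gamma_i(T)\lesssim G_i(T)$ and $G_i(T')\lesssim\gamma_i(T)+1/T'$.*

The proof is in Appendix A. Berend and Kontorovich (2012) give estimates of this kind for the $\ell_1$ distance. Writing $\bar{\mathcal L}=\mathcal L^*+K/n$, we obtain
$$G_i(T_i^*+n/K)\lesssim\bar{\mathcal L},\qquad G_i(n)\lesssim\bar{\mathcal L}.\tag{4}$$

A symbol of probability $1/(uT)$ that appears once in $T$ draws costs about $w(u)/T$, and the sample says little about how large $u$ is. We therefore track the truncated objective
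$$G_i^{(M)}(T)=\sum_j\min\{p_{ij},1/T\}\;w\Big(\min\Big\{\frac1{Tp_{ij}},M\Big\}\Big),$$
which is also non-increasing in $T$. The next lemma bounds the cost of truncation.

**Lemma 2.** *For all $T>0$ and $M\ge1$, we have $G_i(T)\le\Lambda(K,M)\big(G_i^{(M)}(T)+G_i(KT)\big)$.*

*Proof.* Fix $j$ and let $u=1/(Tp_{ij})$. If $u\le KM$, then $w(u)\le\Lambda(K,M)\,w(\min\{u,M\})$. Otherwise $p_{ij}<1/(KT)$ and $w(u)\le\Lambda(K,M)\,w(u/K)$. ∎

## 4 Adaptive Allocation Algorithm

### 4.1 Estimating the Objective

Let $q=a+1$ and $\beta=5q^2$, and write
$$F(y)=\Big(\frac{\sin\sqrt y}{\sqrt y}\Big)^{2q}=\sum_{k\ge0}F_ky^k.$$
For $M\in\mathcal M=\{1,2,4,\dots\}$, define $h_M(0)=0$ and
$$h_M(k+1)=1+(k+1)!\,F_k\sum_{v\in\mathcal M,\ 2\le v\le M}\big(w(v)-w(v/2)\big)v^k\qquad(k\ge0).$$
The *score* of a vector of counts $(N_j)$ is
$$Y=\max\Big\{0,\ \sup_{M\in\mathcal M}\big(S_M-e^{8\beta M}\big)\Big\},\qquad S_M=\sum_jh_M(N_j).$$

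**Lemma 3.** *Let $N_j\sim\mathrm{Poi}(bp_{ij})$ be independent, and let $V=bG_i(b)$. For a suitable constant $C$:*

1. *$\mathbb P(Y>y)\lesssim Vy^{-3/2}$ for all $y\ge CV$.*
2. *$\mathbb E\big(bG_i^{(M)}(b)-CY\big)_+\lesssim e^{8\beta M}$ for all $M\in\mathcal M$.*
3. *Changing a count from $0$ to $1$ does not decrease $Y$.*

The proof is in Appendix B. It also shows that only values of $M$ below the logarithm of the sample size matter in computing $Y$.

### 4.2 The Allocation Scheme

Let $b_k=2^kn/(16K)$. Batch sizes come from a unit-rate Poisson process on $[0,n/8]$. To *draw batch $k$* from an arm, we take the next unused interval of length $b_k$ and pull the arm once for each point in it. Let $Y_{ik}$ be the score of batch $k$ of arm $i$, and define the index
$$U_{ik}=\min_{k'\le k}Y_{ik'}/b_{k'}.$$

**Algorithm 1** (the scheme $\mathcal A_f$).

1. Generate the Poisson process. If it has more than $n/2$ points, divide the budget as evenly as possible and stop.
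2. Draw batch $0$ from every arm, and set $\kappa_i=0$ for all $i$.
3. Let $I$ maximize $U_{i,\kappa_i}$, with ties going to the smallest $i$. If the unused length is at least $b_{\kappa_I+1}$, increase $\kappa_I$ by one, draw batch $\kappa_I$ from arm $I$, and repeat this step.
4. Give each arm $\lceil b_{\kappa_i}\rceil$ further samples, and give any surplus to arm 1.

Step 4 is feasible because $\sum_i\lceil b_{\kappa_i}\rceil\le n/8+K\le n/2$.

**Theorem 1.** *For every alphabet size, every instance and every $M\in\mathcal M$,*
$$\mathcal L_n(\mathcal A_f)\lesssim\Lambda(K,M)\Big(\mathcal L^*+e^{8\beta M}\frac Kn\Big).$$

*Proof Outline.* The largest index at the end of Step 3 has expectation $O(\bar{\mathcal L})$. This controls the truncated objective of every arm, and Lemma 2 then controls $G_i$. It remains to compare $G_i$ with the actual loss. The danger is that the scheme might tend to stop just after seeing a very rare symbol, and part 3 of Lemma 3 rules this out. The details are in Appendix C.

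**Remark 1.** Taking $M=1$ gives risk $O(\mathcal L^*+K/n)$ for squared Hellinger distance and $O((\mathcal L^*+K/n)\log K)$ for KL-divergence. These bounds hold on every instance, with absolute constants.

## 5 Lower Bound

We now show that the factor $\Lambda$ in Theorem 1 is necessary. In our construction, one arm puts some mass on symbols of probability about $1/(un)$. The other arms have no symbols this rare, yet they look the same over their first $8n/K$ samples. The oracle gives half of its budget to the exceptional arm, which the learner cannot find.

**Theorem 2.** *Let $s\ge3$, $u\ge\log s$, $n\ge CKs\,w(Ku)$ and $l\ge C(Ksu+w(Ku))$, for a suitable constant $C$. For every scheme $\mathcal A$, there is an instance with*
$$\frac{sK}n\le\mathcal L^*\lesssim\big(s\,w(u)+w(Ku)\big)\frac Kn\qquad\text{and}\qquad\mathcal L_n(\mathcal A)\gtrsim s\,w(Ku)\frac Kn.$$

The proof is in Appendix D. Together, the two theorems give our main result.

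**Corollary 1.** *For all $K\ge2$ and $s\ge3$, and all sufficiently large $n$ and $l$,*
$$\min\{s,\Lambda(K,\log s)\}\ \lesssim\ \rho_f(K,s;n,l)\ \lesssim\ \Lambda(K,\log s).$$

*Proof.* For the upper bound, apply Theorem 1 with the largest $M\in\mathcal M$ not exceeding $\max\{1,(\log s)/(8\beta)\}$. Then $e^{8\beta M}\lesssim s$ and $M\asymp\log s$, so (2) applies. For the lower bound, apply Theorem 2 with a $u$ for which $w(Ku)/w(u)\ge\Lambda(K,\log s)/2$. ∎

The table in Section 1 follows from three cases.

- For squared Hellinger and Jensen–Shannon, $w$ is bounded.
- For KL, $w(u)\asymp1+\log u$ on $[1,\infty)$. Hence $\Lambda(K,\log s)\asymp1+\log K/\log\log s$, which is $O(s)$ when $s\ge\log K$.
- For power divergences, $\Lambda(K,M)\asymp K^{\alpha-1}$ for every $M$. Since $\rho_f$ is non-increasing in $s$, we may apply the lower bound at $\max\{s,K^{\alpha-1}\}$.

**Remark 2.** For KL we can take $u=\log s$, so the lower bound needs only $O(Ks\log s)$ symbols. The alphabet can stay fixed as $n\to\infty$. The price is of order $\log K/\log\log K$ when $s$ is a fixed power of $K$, and it stays bounded only when $s\ge\exp(K^{\Omega(1)})$. KL risks are continuous in $\mathbf P$, so the hard instances can be perturbed to have full support.

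**Remark 3.** Shekhar et al. (2019) observe that uniform allocation is nearly optimal for KL in the interior of the simplex. Over the whole simplex it loses a factor $\Omega(K)$ for every $f$. To see this, let one arm be uniform on $\lceil CsK\rceil$ symbols, let the others be point masses, and apply Lemma 1 with $n$ large. For $\chi^2$ we have $\gamma_i(T)=(|\mathrm{supp}\,P_i|-1)/T$, so uniform allocation loses at most $2K$. Adaptivity thus improves the worst case greatly for Hellinger and KL, but by at most a constant factor for $\chi^2$.

## 6 Conclusion

We determined the order of the price of adaptivity for a broad class of $f$-divergences. It is governed by the growth of $f(u)/u$ beyond $u=\log s$, the point at which samples stop revealing how rare a symbol is.

Two questions remain open. **1)** The bounds of Corollary 1 need not match when $s<\Lambda(K,\log s)$. For KL with $s<\log K$ and large $K$, we only locate the price between the orders $\log K/\log\log\log K$ and $\log K$. **2)** As in the original problem, the output is the empirical distribution. Our lower bound uses this, and we make no claim about estimators that discard rarely seen symbols.

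## Appendix A: Proof of Lemma 1

Let $\Phi(N,x)=xf(N/x)$ and $\psi(x)=\min\{x,1\}\,w(1/x)$. If $T$ draws from $P_i$ give counts $N_j$, then
$$T\,D_f(\hat P_i,P_i)=\sum_j\Phi(N_j,Tp_{ij}),\qquad T\,G_i(T)=\sum_j\psi(Tp_{ij}).$$
By (1), $\Phi(N,x)\asymp(\sqrt N-\sqrt x)^2w(N/x)$. In particular, for integers $N\ge0$,
$$\Phi(N,x)\lesssim x+N^{a+1}w(1/x)\qquad(0<x\le1).\tag{5}$$

**Lemma 4.** *Let $N$ be Poisson or binomial with mean $x>0$. Then*
$$\mathbb E\Phi(N,x)\lesssim\psi(x),\qquad\mathbb E\Phi(N,x)^2\lesssim\psi(x)\,w(1/x).$$
*If $N$ is binomial with success probability at most $1/2$, then also $\mathbb E\Phi(N,x)\gtrsim\psi(x)$.*

*Proof.* **Case 1: $x\le1/2$.** Since $\mathbb P(N=k)\le x^k/k!$, every fixed positive moment of $N$ is $O(x)$. The upper bounds follow from (5). For the lower bound, $\mathbb P(N=1)\ge x(1-x)\ge x/2$ and $\Phi(1,x)\gtrsim w(1/x)$.

**Case 2: $x>1/2$.** Here $\psi(x)\asymp1$. Let $Z=(N-x)/\sqrt x$. We have $\mathbb Ee^{\theta N}\le\exp(x(e^\theta-1))$, and $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le\sqrt2$. Thus $\mathbb Ee^{\pm Z}\le e$, so every fixed moment of $Z$ is bounded. Since $(\sqrt N-\sqrt x)^2=Z^2/(1+\sqrt{N/x})^2$ and $N/x\le1+2|Z|$,
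$$\frac{Z^2}{1+|Z|}\lesssim\Phi(N,x)\lesssim Z^2(1+|Z|)^a.$$
This gives the upper bounds. In the binomial case stated, $\mathbb EZ^2\ge1/2$, and Cauchy–Schwarz gives
$$\mathbb E\frac{Z^2}{1+|Z|}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(1+|Z|)]}\gtrsim1.\qquad∎$$

Summing over symbols gives $\gamma_i(T)\lesssim G_i(T)$. By monotonicity and the lower bound in Lemma 4, the terms of $G_i(T')$ with $p_{ij}\le1/2$ sum to $O(\gamma_i(T))$. At most one term remains, and it is at most $1/T'$. This proves Lemma 1. ∎

## Appendix B: Proof of Lemma 3

**Coefficients.** We have $F(y)=\mathbb E\cos(\sqrt y\,X)$, where $X$ is a sum of $2q$ independent uniform variables on $[-1,1]$. Hence $|F_k|\le(4q^2)^k/(2k)!$. Using $(k+1)!/(2k)!\le1/k!$ and $w(M)\le(2M)^a\le e^{aM}$, we get
$$|h_M(k)|\le w(M)e^{4q^2M}\le e^{\beta M}\qquad\text{for all }k.$$
So $S_M-e^{8\beta M}$ can be positive only if $e^{7\beta M}<\sum_jN_j$, and $Y$ is finite. Also $h_M(1)=w(M)>0=h_M(0)$, which proves part 3.

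**Mean.** For $N\sim\mathrm{Poi}(x)$,
$$\mathbb Eh_M(N)=1-e^{-x}+xe^{-x}\sum_{v\in\mathcal M,\ 2\le v\le M}\big(w(v)-w(v/2)\big)F(vx).$$
We have $0\le F(y)\le\min\{1,y^{-q}\}$, and $F\ge(\sin1)^{2q}$ on $[0,1]$. The terms with $v\le1/x$ therefore telescope, up to constant factors, and one plus their sum is of order $w(\min\{1/x,M\})$. By (1), the other terms sum to at most
$$\sum_{v\in\mathcal M,\ v>1/x}(2vx)^aw(1/x)(vx)^{-q}\le2^{a+1}w(1/x).$$
Since $xe^{-x}\le1-e^{-x}\asymp\min\{x,1\}$, and $xe^{-x}\asymp x$ for $x\le1$, it follows that
$$\min\{x,1\}\,w(\min\{1/x,M\})\lesssim\mathbb Eh_M(N)\lesssim\psi(x).$$
Write $V_M=bG_i^{(M)}(b)\le V$. Summing over symbols gives
$$V_M\lesssim\mathbb ES_M\lesssim V,\qquad\operatorname{Var}S_M\le e^{2\beta M}\sum_j\mathbb P(N_j\ge1)\le e^{2\beta M}V_M.\tag{6}$$

**Part 1.** If $y\ge CV$, then $\mathbb ES_M\le y/2$ for all $M$. By Chebyshev's inequality,
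$$\mathbb P(Y>y)\le\sum_M\frac{e^{2\beta M}V}{(y/2+e^{8\beta M})^2}\le\frac V{(y/2)^{3/2}}\sum_Me^{-2\beta M}.$$

**Part 2.** Let $\mu=\mathbb ES_M>0$. Then
$$\mu\le2S_M+\frac{(S_M-\mu)^2}\mu\le2Y+2e^{8\beta M}+\frac{(S_M-\mu)^2}\mu.$$
By (6), $V_M\lesssim\mu$ and the last term has expectation $O(e^{2\beta M})$. ∎

## Appendix C: Proof of Theorem 1

Fix $M\in\mathcal M$, and write $\Lambda=\Lambda(K,M)$ and $\mathcal L_M=\mathcal L^*+e^{8\beta M}K/n$.

### C.1 Reduction to independent batches

By a Chernoff bound, the scheme stops at Step 1 with probability at most $e^{-n/4}$, independently of the samples. By Lemma 1, (3) and (4), this event contributes $O(e^{-n/4}K^{a+1}\bar{\mathcal L})=O(\bar{\mathcal L})$ to the risk.

Since losses are non-negative, it suffices to analyze the scheme without the test in Step 1, allowing Step 4 to exceed the budget if necessary. In that scheme each new batch has independent Poisson counts, given the past. We may therefore generate in advance independent counts $N_{ikj}\sim\mathrm{Poi}(b_kp_{ij})$ for all $i,k,j$. This defines $Y_{ik}$ and $U_{ik}$ for all $k$. From now on, $\kappa_i$ denotes its final value.

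Order the pairs $(i,k)$ by decreasing $U_{ik}$, breaking ties by increasing $i$ and then increasing $k$. Regard $(i,k)$ as a request for batch $k+1$, at cost $b_{k+1}$. Since $U_{ik}$ is non-increasing in $k$, Step 3 examines requests in this order. It grants the longest initial segment whose total cost is at most $n/16$. This has two consequences.

- **(P1)** Let $\lambda$ be the index of the first refused request. Every examined request has index at least $\lambda$, and $U_{i,\kappa_i}\le\lambda$ for all $i$.
- **(P2)** With the other arms' counts fixed, the indicator of $\{\kappa_i\ge k+1\}$ is a non-decreasing function of $U_{ik}$ alone. Indeed, the earlier requests of arm $i$ always precede $(i,k)$, and raising $U_{ik}$ can only shrink the set of other arms' requests that precede it.

### C.2 Bound on the tracked objective

**Lemma 5.** *For every arm, $\mathbb E\,G_i(b_{\kappa_i})\lesssim\Lambda\mathcal L_M$.*

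*Proof.* We first show that $\mathbb E\lambda\lesssim\bar{\mathcal L}$. Let $k_i$ be the least $k\ge0$ with $b_k\ge T_i^*/128$. Then $\sum_ib_{k_i}\le n$, and the requests $(i,k)$ with $k<k_i$ cost at most $\sum_iT_i^*/32=n/32$ in total. The examined requests, including the refused one, cost more than $n/16$. By (P1), $\lambda>y$ therefore implies
$$\sum_i\sum_{k\ge k_i}b_{k+1}\mathbf 1\{U_{ik}>y\}>n/32.\tag{7}$$

For $k\ge k_i$, we have $b_k\gtrsim T_i^*+n/K$, so $G_i(b_k)\lesssim\bar{\mathcal L}$ by (3) and (4). Also $b_k\bar{\mathcal L}\ge1/16$. When $y$ exceeds a large constant multiple of $\bar{\mathcal L}$, part 1 of Lemma 3 thus gives
$$\mathbb P(Y_{ik}>b_ky)\le\varepsilon:=C(\bar{\mathcal L}/y)^{3/2}\le1/4.$$
By independence of the batches, $\mathbb P(U_{ik}>y)\le\varepsilon^{k-k_i+1}$. The left side of (7) then has expectation at most
$$\sum_ib_{k_i}\sum_{r\ge1}(2\varepsilon)^r\le4\varepsilon n.$$
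Markov's inequality gives $\mathbb P(\lambda>y)\lesssim(\bar{\mathcal L}/y)^{3/2}$, and integration gives $\mathbb E\lambda\lesssim\bar{\mathcal L}$.

By (P1), some $k\le\kappa_i$ has $Y_{ik}/b_k\le\lambda$. Since $G_i^{(M)}$ is non-increasing,
$$G_i^{(M)}(b_{\kappa_i})\le C\lambda+\sum_{k\ge0}\frac{\big(b_kG_i^{(M)}(b_k)-CY_{ik}\big)_+}{b_k}.$$
By part 2 of Lemma 3 and $\sum_k1/b_k=32K/n$, the right side has expectation $O(\mathcal L_M)$. Finally, $Kb_{\kappa_i}\ge n/16$, so $G_i(Kb_{\kappa_i})\lesssim\bar{\mathcal L}$ by (3) and (4). Lemma 2 completes the proof. ∎

### C.3 Bound on the loss

Fix an arm and drop the subscript $i$. Define
$$B_k=\sum_{k'\le k}b_{k'}\in[b_k,2b_k],\qquad R_{kj}=\sum_{k'\le k}N_{k'j},\qquad H_k=\sum_j\Phi(R_{kj},B_kp_j).$$
Let $T'\ge b_\kappa$ be the number of samples in Step 4, and let $\hat P'$ be their empirical distribution.

**Separating Step 4.** We first note that
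$$rf(t/r)\lesssim f(t)+f(r)\qquad(r\ge1/3,\ t\ge0).\tag{8}$$
By (1), the left side is of order $(\sqrt t-\sqrt r)^2w(t/r)$. If $t\le\max\{2r,4\}$, then $w(t/r)\le w(12)$ and $(\sqrt t-\sqrt r)^2\le2(\sqrt t-1)^2+2(\sqrt r-1)^2$. Otherwise $(\sqrt t-\sqrt r)^2\le t\le4(\sqrt t-1)^2$ and $w(t/r)\le w(3t)\lesssim w(t)$. This proves (8).

Let $T$ be the total number of pulls, let $N_j$ be the total counts, and put $B=B_\kappa+T'\le3T$. Apply (8) with $r=T/B$ and $t_j=N_j/(Bp_j)$. Jensen's inequality gives $f(r)\le\sum_jp_jf(t_j)$, so
$$T\,D_f(\hat P,P)=B\sum_jp_j\,rf(t_j/r)\lesssim\sum_j\Phi(N_j,Bp_j)\le H_\kappa+T'D_f(\hat P',P).$$
The last step holds because $\Phi$ is jointly convex and homogeneous of degree one, hence subadditive. The samples in Step 4 are fresh, so Lemma 1 gives
$$\mathbb E\,D_f(\hat P,P)\lesssim\mathbb E[H_\kappa/b_\kappa]+\mathbb E\,G(b_\kappa).\tag{9}$$
Call a symbol *rare* if $p_j<1/(nM)$ and *common* otherwise. Split $H_k=H_k^{\rm c}+H_k^{\rm r}$ accordingly.

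**Common symbols.** We may assume that there is at least one. Let
$$V_k=\sum_{j\text{ common}}\psi(B_kp_j)\le2b_kG(b_k).$$
For these symbols, $w(1/(B_kp_j))\le w(16KM)\lesssim\Lambda w(M)$. Lemma 4 and independence give $\mathbb EH_k^{\rm c}\lesssim V_k$ and $\operatorname{Var}H_k^{\rm c}\lesssim\Lambda w(M)V_k$. For every $k$,
$$H_k^{\rm c}\le\mathbb EH_k^{\rm c}+V_k+(H_k^{\rm c}-\mathbb EH_k^{\rm c})^2/V_k.$$
Divide by $b_k$, set $k=\kappa$, and bound the last term by its sum over all $k$. This gives
$$\mathbb E[H_\kappa^{\rm c}/b_\kappa]\lesssim\mathbb E\,G(b_\kappa)+\Lambda w(M)K/n.\tag{10}$$

**Rare symbols.** Let $w_j=w(1/(b_0p_j))$. Since $1/(np_j)>M$, we have $w_j\lesssim\Lambda w(1/(np_j))$. Hence
$$\sum_{j\text{ rare}}p_jw_j\lesssim\Lambda G(n)\lesssim\Lambda\bar{\mathcal L}.$$
Since $B_\kappa\le n$, inequality (5) applies and gives
$$H_\kappa^{\rm r}/b_\kappa\lesssim\sum_{j\text{ rare}}\big(p_j+w_jR_{\kappa j}^{a+1}/b_\kappa\big).$$
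We claim that $\mathbb E[R_{\kappa j}^{a+1}/b_\kappa]\lesssim p_j$ for rare $j$. The event $R_{\kappa j}\ge2$ contributes at most
$$\sum_{k:\,B_k\le n}\frac{\mathbb E[R_{kj}^{a+1}\mathbf 1\{R_{kj}\ge2\}]}{b_k}\lesssim\sum_{k:\,B_k\le n}\frac{(B_kp_j)^2}{b_k}\lesssim np_j^2\le p_j.$$
The event $R_{\kappa j}=1$ contributes at most $\sum_k\mathbb E[\theta_k\mathbf 1\{N_{kj}=1\}]$, where $\theta_k=\mathbf 1\{k\le\kappa\}/b_\kappa$.

Fix all other counts and change $N_{kj}$ from $0$ to $1$. By (P2) and part 3 of Lemma 3, this leaves $\mathbf 1\{k\le\kappa\}$ unchanged and does not decrease $\kappa$. So it does not increase $\theta_k$. Since $\mathbb P(N_{kj}=1)=b_kp_j\,\mathbb P(N_{kj}=0)$,
$$\sum_k\mathbb E[\theta_k\mathbf 1\{N_{kj}=1\}]\le p_j\,\mathbb E\sum_kb_k\theta_k=p_j\,\mathbb E[B_\kappa/b_\kappa]\le2p_j.$$
This proves the claim, and hence $\mathbb E[H_\kappa^{\rm r}/b_\kappa]\lesssim\Lambda\bar{\mathcal L}$. Combining this with (9), (10), Lemma 5 and $w(M)\le e^{\beta M}$ proves Theorem 1. ∎

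## Appendix D: Proof of Theorem 2

Let $c_f=\min\{f(0),f(2)\}>0$. We use the following observation twice.

**(O)** If $Tp\le1/2$, a symbol of probability $p$ contributes at least $c_fp$ to the loss after $T$ pulls, whatever is observed. This holds because its empirical probability is either $0$ or at least $2p$.

Set
$$m=\lceil s\max\{256,72/c_f\}\rceil,\qquad d=\lceil\log_2(256m)\rceil,\qquad\sigma=\frac1{22d},\qquad v=\max\{u,1/\sigma\},$$
$$z=\frac1{Kv},\qquad g=\lceil w(Kv)\rceil,\qquad l'=\lceil4m/z\rceil,\qquad\tau=\lceil8n/K\rceil.$$
Then $m\asymp s$, $v\asymp u$ and $z<\sigma$. For large $C$, the hypotheses give $\tau\ge256mg$ and $l\ge1+g+m+l'$.

### D.1 Two priors

Let $z_0,\dots,z_d$ be the extremal points of the Chebyshev polynomial $\mathsf T_d$, mapped affinely from $[-1,1]$ to $[\sigma,\sigma(1+d^2)]$. Lagrange interpolation gives weights $c_k$ such that $\phi(z)=\sum_kc_k\phi(z_k)$ for every polynomial $\phi$ of degree at most $d$.

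The point $z$ corresponds to $-1-\xi$ with $0<\xi\le2/d^2$. It lies outside the interval, so the $c_k$ alternate in sign, as do the extreme values $\pm1$ of $\mathsf T_d$. Therefore
$$\sum_k|c_k|=\mathsf T_d(1+\xi)\le\mathsf T_d(\cosh(2/d))=\cosh2<4.$$
Define the measures
$$\mu_0=\sum_k(c_k)_+\delta_{z_k},\qquad\mu_1=\delta_z+\sum_k(-c_k)_+\delta_{z_k}.$$
They have equal moments of orders $0,\dots,d$, mass at most $4$, and support in $[z,d/11]$.

For $\iota\in\{0,1\}$, let $\nu_\iota$ give probability $m\mu_\iota(\{x\})/(l'x)$ to each $x>0$, and the remaining probability to $0$. This is possible because $4m/(l'z)\le1$. Assign weights to symbols as follows:

- one symbol has weight $2\tau$;
- $m$ symbols have weight $1$;
- $g$ *guard* symbols have weight $m/512$;
- $l'$ symbols have independent weights drawn from $\nu_\iota$.

All other symbols have weight zero. Dividing by the total weight $W$ gives a random distribution. Call a symbol *hidden* if its weight is $z$, which happens only for $\iota=1$.

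The random weights have expected sum at most $4m$, so their sum exceeds $128m$ with probability at most $1/32$. For $\iota=1$, the total hidden weight has mean $m$ and variance at most $m$. It is therefore below $m/2$ with probability at most $4/m\le1/32$.

Let $\mathsf Q_\iota$ be the law of the random distribution, conditioned on avoiding the exceptional events that apply to it. Under both priors, $2\tau\le W\le4\tau$.

**Lemma 6.** *Draw a distribution from $\mathsf Q_\iota$ and then $\tau$ samples from it. The laws of the samples for $\iota=0$ and $\iota=1$ are within $1/4$ in total variation.*

*Proof.* First omit the conditioning, and observe an independent $\mathrm{Poi}(x)$ count for each symbol of weight $x$. A symbol of random weight has count $k\ge1$ with probability
$$\pi_\iota(k)=\frac m{l'}\int\frac{e^{-x}x^{k-1}}{k!}\,\mu_\iota(dx).$$
Expand $e^{-x}$ in its power series. Terms of total degree at most $d$ cancel in $\pi_0-\pi_1$. Using $r!\ge(r/e)^r$ and $2e/11<1/2$,
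$$\mathrm{TV}(\pi_0,\pi_1)\le\sum_{k\ge1}|\pi_0(k)-\pi_1(k)|\le\frac{8m}{l'}\sum_{r>d}\frac{(2d/11)^r}{r!}\le\frac{8m}{l'}2^{-d}.$$
The two count vectors are thus within $8m2^{-d}\le1/32$.

Given the weights, arranging the counted symbols in random order produces an i.i.d. sequence of length $\mathrm{Poi}(W)$ from the normalized distribution. Since $W\ge2\tau$, this length is below $\tau$ with probability at most $2/\tau$. Restoring the conditioning changes the two laws by at most $1/32$ and $1/16$. The total is at most $1/8+4/\tau\le1/4$. ∎

### D.2 The oracle risk

Consider any instance with one arm in the support of $\mathsf Q_1$ and the others in the support of $\mathsf Q_0$. Every fixed allocation gives some arm at most $n/K\le\tau$ samples. Applying (O) to its symbols of weight $1$, and using $\tau\le9n/K$, gives
$$\mathcal L^*\ge\frac{c_fm}{4\tau}\ge\frac{2sK}n.$$

For the upper bound, note that the fixed weights are at least $1/2$. The nonzero random weights are at least $1/v$ under $\mathsf Q_0$ and at least $1/(Kv)$ under $\mathsf Q_1$. Hence both $G(W)$ for an ordinary arm and $G(KW)$ for the exceptional arm are at most
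$$\frac{1+m+g+128m\,w(v)}{2\tau}.$$
Give the exceptional arm at least $\lfloor n/2\rfloor\gtrsim KW$ samples, and each other arm at least $\lfloor n/(2K)\rfloor\gtrsim W$. By Lemma 1 and (3),
$$\mathcal L^*\lesssim\big(s\,w(u)+w(Ku)\big)K/n.$$

### D.3 The risk of an arbitrary scheme

Equip each arm with an infinite sequence of samples, which $\mathcal A$ reads in order. First draw all arms independently from $\mathsf Q_0$. Some arm $i$ has $\mathbb ET_i\le n/K$, so $\mathbb P(T_i<\tau)\ge7/8$.

Now draw arm $i$ from $\mathsf Q_1$ instead. The event $\{T_i<\tau\}$ is determined by the first $\tau$ samples of arm $i$, the other arms' sequences, and the randomness of $\mathcal A$. By Lemma 6, it still has probability at least $5/8$.

Given $P_i$, the hidden symbols have total probability $\epsilon\ge m/(8\tau)$. Let $Z_t$ be the number of the first $t$ samples of arm $i$ that are hidden symbols, and let $t_0=\lceil512\tau/m\rceil$. The averages $Z_t/t$ form a reverse martingale, so Doob's inequality gives
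$$\mathbb P\big(Z_t/t<\epsilon/2\text{ for some }t\ge t_0\ \big|\ P_i\big)\le\frac4{\epsilon t_0}\le\frac1{16}.$$
With probability at least $1/2$, we therefore have both $T_i<\tau$ and $Z_t/t\ge\epsilon/2$ for all $t\ge t_0$. We bound the loss on this event, using the fact that every symbol's contribution is non-negative.

**Case 1: $T_i<t_0$.** Each guard symbol has probability between $m/(2048\tau)$ and $m/(1024\tau)$, and $T_i<512\tau/m$. By (O), the loss is at least
$$\frac{c_f\,gm}{2048\tau}\gtrsim\frac{m\,w(Kv)}\tau.$$

**Case 2: $t_0\le T_i<\tau$.** A hidden symbol has probability $p\le z/(2\tau)$. If it has been observed, then $\hat p/p\ge2/z\ge Kv\ge2$, so it contributes
$$pf(\hat p/p)=\tfrac12f(2)\,\hat p\,w(\hat p/p)\gtrsim\hat p\,w(Kv).$$
The hidden symbols have total empirical probability at least $\epsilon/2$, so the loss is again $\gtrsim m\,w(Kv)/\tau$.

The expected loss of arm $i$, averaged over the prior, is thus $\gtrsim s\,w(Ku)K/n$. Some instance in the support of the prior has at least this risk, and it satisfies the bounds of Section D.2. ∎
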